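# The Monte Carlo Föllmer Flow without Smoothness, Positivity or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Jiao, Lu, Yang and Yuan sample from an unnormalized density by taking $K$ Euler steps along the Föllmer flow, with the velocity estimated from $M$ Gaussian points per step. Their Wasserstein bound needs a smooth density ratio that is bounded below, together with convexity conditions. We remove all of these hypotheses. For every target on $\mathbb R^d$ with a density and a finite second moment, the squared Wasserstein-2 error is at most $d^2(K^{-1}+\Delta_M)$, up to logarithmic factors and an absolute constant. Here $\Delta_M$ is an explicit tail functional of the density ratio $r$, and $\Delta_M\le\|r\|_\infty/M$. Lower bounds show that the orders $K^{-1}$ and $\Delta_M$ are both optimal. On a geometric grid we also obtain nearly first order in total variation, for densities that may jump or vanish.

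**Key words.** Föllmer flow, gradient-free sampling, importance resampling, coupling, Wasserstein distance

**MSC codes.** 65C05, 65L70, 60J05

## 1. Introduction

Local Markov chains cross slowly between well-separated modes. An alternative is to transport a Gaussian variable to the target in finite time. Ding et al. [1] do this with an ODE, the Föllmer flow [2]. Its velocity is a ratio of two Gaussian expectations, so it can be estimated from values of the unnormalized density alone.

Let $r$ be the density of the target $\nu$ relative to the initial Gaussian. The main theorem of [1] assumes that $r$ and $\nabla r$ are Lipschitz, that $\inf r>0$, and that $\nu$ satisfies certain convexity conditions. It states a $\mathcal W_2$ error of order
$$(d/K^2)^{1/3}+d/(KM).\tag{1.1}$$
The argument given there estimates the squared distance, and its Monte Carlo recursion sums to $d/M$. We show in Proposition 10 that (1.1) cannot hold as printed. Moreover, the hypotheses taken together admit only strongly log-concave targets (Remark 11). The multimodal targets that motivate the method are therefore not covered.

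The usual tools fail once these hypotheses are dropped. The velocity has no useful Lipschitz bound, which rules out Grönwall's inequality. There is no Brownian noise, which rules out Girsanov's theorem. The estimated velocity can be discontinuous, and its denominator can be arbitrarily small.

### Contributions

We study the gradient-free scheme of [1], with no truncation of the time interval.

- We bound its $\mathcal W_2$ error for every target with a density and a finite second moment (Theorem 4). The discretization term does not depend on the target.
- For bounded $r$, which includes all Gaussian mixtures after preconditioning, this gives $\mathcal W_2^2=\widetilde O\big(d^2(K^{-1}+\|r\|_\infty M^{-1})\big)$.
- On a geometric grid the total variation error is nearly first order in $1/K$ and $1/M$, provided $r$ is bounded and the density has bounded variation (Corollary 7).
- Both terms of Theorem 4 are optimal, up to logarithms and the power of $d$ (Theorem 8).

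### Related work

The closest results concern the Schrödinger–Föllmer sampler of Huang et al. [3], which discretizes an SDE. Wang and Zhang [4] obtain the $\mathcal W_2$ order $K^{-1}+M^{-1/2}$, and Lin et al. [5] raise the order in $K$ with a Runge–Kutta scheme. Wang and Zhang [6] prove the total variation bound $O(d\log K/K+d/M)$. These results assume a smooth ratio that is bounded below; [6] needs $r$ and its first three derivatives to be Lipschitz. Kaneko and Nakano [7] allow zeros and reach order $K^{-1/2}$ in total variation, but they use the exact drift and exclude jumps.

For ODE samplers, Stéphanovitch [8] and Vardanyan and Dalalyan [9] obtain first order in $\mathcal W_2$, up to logarithms in [8]. They assume weak log-concavity and a uniform bound on conditional covariances, respectively, and they take the accuracy of the velocity as given. Li et al. [10] treat general targets in total variation with early stopping. They require an accurate Jacobian of the estimated score, and our estimator need not have a Jacobian. Zhang [11] treats a related Monte Carlo ODE for bounded, compactly supported densities, in continuous time. Vacher et al. [12] analyze a reverse SDE with a self-normalized estimator, for a class that contains Gaussian mixtures. We know of no earlier bound for the fully discrete scheme of [1] without regularity of the target.

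The proof borrows several devices. Importance resampling is due to Rubin [13]. The fact that moving toward a posterior sample preserves the marginals underlies DDIM [14]. The use of a Gamma variable to decouple normalized weights is taken from James et al. [15]. Truncating importance weights follows Chatterjee and Diaconis [16]. The new step is a dyadic comparison between a weighted mean and a single resampled point, whose cost does not depend on the weights (Lemma A.4).

### Organization

Sections 2 and 3 describe the flow and the scheme, and Section 4 states the results. Appendix A analyzes one step. Appendix B proves the upper bounds, and Appendix C the lower bounds.

### 1.1. Notations

We write $\gamma_d$ for the standard Gaussian measure, $\varphi_\sigma$ for the density of $N(0,\sigma^2\mathrm I_d)$, and $\varphi=\varphi_1$. The letter $Z$, with or without indices, denotes a standard Gaussian vector. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The constants $c,C>0$ are absolute and may change between lines. Throughout, $K,M\ge2$ and
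$$\ell=\log(KM),\qquad D=d+\ell,\qquad\sigma_t=\sqrt{1-t^2}.$$

### 1.2. Preliminaries

**Condition 1.** The probability measure $\nu$ has a finite second moment and a density $r=\mathrm d\nu/\mathrm d\gamma_d$.

**Definition 2.** The tail functional of $\nu$ is
$$\Delta=\Delta_M(\nu)=\inf_{\lambda\ge1}\Big\{\frac\lambda M+\int_{\{r>\lambda\}}(1+|y|^2)\,\nu(\mathrm dy)\Big\}.$$

**Remark 3.** We always have $\Delta_M\ge1/M$ and $\Delta_M\to0$ as $M\to\infty$. If $r$ is bounded, then $\Delta_M\le\|r\|_\infty/M$. If $\int r^\alpha(1+|y|^2)\,\mathrm d\nu<\infty$ for some $\alpha>0$, then $\Delta_M=O(M^{-\alpha/(1+\alpha)})$.

## 2. Preconditioned Föllmer flow

Let $q_t$ denote the law, and the density, of $tX+\sigma_tZ$, where $X\sim\nu$ is independent of $Z$. Put $r_t(x)=\mathbb E\,r(tx+\sigma_tZ)$. The identity
$$\varphi(x)\varphi_{\sigma_t}(y-tx)=\varphi(y)\varphi_{\sigma_t}(x-ty)\tag{2.1}$$
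gives $q_t=r_t\varphi$. The path $(q_t)$ joins $\gamma_d$ to $\nu$ and solves the continuity equation with the Föllmer velocity
$$V(t,x)=\frac{\mathbb E[Z\,r(tx+\sigma_tZ)]}{\sigma_t\,r_t(x)}.$$

The preconditioned flow of [1] starts from $N(\mu,\Sigma)$. The substitution $x\mapsto\mu+\Sigma^{1/2}x$ reduces the flow and its discretization to the standard case. It preserves total variation and multiplies upper bounds on $\mathcal W_2^2$ by $\|\Sigma\|_{\rm op}$. We therefore take $\mu=0$ and $\Sigma=\mathrm I_d$.

## 3. Numerical scheme

### 3.1. Velocity field

Draw independent $Z_1,\dots,Z_M$ and form the proposals $y_j=tx+\sigma_tZ_j$. The estimator of [1] is
$$\tilde V(t,x)=\frac1{\sigma_t}\sum_{j=1}^Mp_jZ_j,\qquad p_j=\frac{r(y_j)}{\sum_ir(y_i)}.$$
If all $r(y_j)$ vanish, we set $p_j=1/M$. The normalizing constant of $r$ is not needed.

### 3.2. Euler's method

On a grid $0=t_0<\dots<t_K\le1$, let
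$$Y_0\sim\gamma_d,\qquad Y_{k+1}=Y_k+(t_{k+1}-t_k)\,\tilde V(t_k,Y_k).\tag{3.1}$$
Step $k$ uses fresh vectors $Z_{k,1},\dots,Z_{k,M}$. The grid is $t_k=k/K$ unless stated otherwise.

## 4. Error analysis

The following is the main result.

**Theorem 4.** Under Condition 1,
$$\mathcal W_2^2\big(\mathrm{Law}(Y_K),\nu\big)\le C\,(d+\ell)^2\Big(\frac{\ell^3}K+\ell\,\Delta_M(\nu)\Big).$$

Inserting $\Delta_M\le B/M$ gives the cost of a prescribed accuracy.

**Corollary 5.** If $r\le B$, then $\mathcal W_2(\mathrm{Law}(Y_K),\nu)\le\varepsilon$ holds with $K=\widetilde O(d^2/\varepsilon^2)$ and $M=\widetilde O(Bd^2/\varepsilon^2)$. Here $\widetilde O$ hides powers of $\log(dB/\varepsilon)$.

The corollary covers every bounded density with compact support, whether or not the support is connected. It also covers every finite Gaussian mixture, once $\Sigma$ strictly dominates the component covariances. The constant $B$ can be exponential in $d$, but it enters the number of sequential steps only through its logarithm.

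**Theorem 6.** Assume Condition 1. Take any grid with $t_K<1$, and put $\kappa_k=(t_{k+1}-t_k)/(1-t_{k+1})$. Then
$$\mathrm{TV}\big(\mathrm{Law}(Y_K),q_{t_K}\big)\le CD\Big(\ell^2\sum_{k<K}\kappa_k^2+\Delta\sum_{k<K}\kappa_k\Big).$$

**Corollary 7.** Suppose also that the Lebesgue density $p$ of $\nu$ has bounded variation, and let $\|\nabla p\|_1$ be the total mass of its distributional gradient. On the grid $t_k=1-K^{-2k/K}$,
$$\mathrm{TV}\big(\mathrm{Law}(Y_K/t_K),\nu\big)\le CD\Big(\frac{\ell^4}K+\ell\Delta\Big)+\frac{C\|\nabla p\|_1}K.$$

For bounded $r$, this matches up to logarithms the order in $K$ and $M$ that [6] obtains for the SDE with a smooth, positive ratio.

We now return to the uniform grid.

**Theorem 8 (Lower bounds).** Write $\mathcal E(\nu)=\mathcal W_2^2(\mathrm{Law}(Y_K),\nu)$.

(a) If $M\ge CK$, then in every dimension some target with $1/3\le r\le3/2$ has $\mathcal E(\nu)\ge c/K$.

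(b) For all $d,K,M$ and all $\delta\in[14/M,1]$,
$$\sup\{\mathcal E(\nu):\Delta_M(\nu)\le\delta\}\ge c\,(K^{-1}+\delta).$$

(c) If $d=1$ and $\nu$ is uniform on $[-1,0]\cup[2,3]$, then $\liminf_{K\to\infty}\mathcal E(\nu)\ge c/M$.

Part (b) matches Theorem 4 up to logarithms and the factor $d^2$. Parts (a) and (c) show that each term already occurs for bounded ratios.

For a direct comparison with (1.1), we also record what the regularity assumed in [1] yields.

**Condition 9.** For some $\xi,\Lambda>0$, we have $r\ge\xi$, and $r$ and $\nabla r$ are Lipschitz with constant $\Lambda\xi$.

**Proposition 10.** Under Condition 9,
$$\mathcal W_2\big(\mathrm{Law}(Y_K),\nu\big)\le C_\Lambda\Big(\frac{\log K}K+\frac1M+\sqrt{\frac{d\log K}{KM}}\Big),$$
where $C_\Lambda$ depends only on $\Lambda$. For $r(x)=1+\alpha\sin x_1$, with a small absolute constant $\alpha>0$, the limit inferior of the left side as $K\to\infty$ is at least $c/M$.

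This last target satisfies all hypotheses of [1]. Since (1.1) tends to zero as $K\to\infty$ with $M$ fixed, its term $d/(KM)$ is not attainable.

**Remark 11.** Besides Condition 9, [1] requires $\nu$ to be strongly log-concave, or compactly supported, or of the form $N(0,s^2\mathrm I_d)*\rho$ with $\rho$ compactly supported. The second case contradicts $r\ge\xi$. In the third case $\log r(x)=(1-s^{-2})|x|^2/2+O(1+|x|)$, so Condition 9 forces $s=1$. Then $r(x)=\int e^{\langle x,y\rangle-|y|^2/2}\rho(\mathrm dy)$, which is Lipschitz only if $\rho=\delta_0$. Hence only strongly log-concave targets remain.

## 5. Conclusions

In fixed dimension and up to logarithms, the worst-case squared error of the Monte Carlo Föllmer flow is $K^{-1}+\Delta_M$. The target enters only through the upper tail of its density ratio. We do not claim that the factor $d^2$ or the logarithms are optimal. The analysis also does not cover reuse of the same Gaussian vectors across steps.

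## Appendix A. One-step estimates

### A.1. Preparations

**Reduction to $r>0$.** Let $r^\epsilon=(1-\epsilon)r+\epsilon$, as in [3]. For $\lambda\ge1$, we have $r^\epsilon\le r$ on $\{r^\epsilon>\lambda\}$, so this replacement does not increase $\Delta$.

Regard $Y_K$ as a function of $Y_0$ and all the proposals. As $\epsilon\downarrow0$, the normalized weights converge to those of Section 3.1. So this function and the joint density of its arguments converge pointwise. By Scheffé's lemma, the law of $Y_K$ converges weakly. Both $\mathcal W_2$ and TV are jointly lower semicontinuous under weak convergence. It therefore suffices to prove Theorems 4 and 6 for $r>0$, which we assume in this appendix.

**Setting.** Choose $R=C\sqrt D$ so that
$$\mathbb E\big[(1+|Z|^2)\mathbf 1_{|Z|>R}\big]\le(KM)^{-4}.\tag{A.1}$$
Fix $0\le t<t+h<1$ and put
$$\sigma=\sigma_t,\qquad b=h/\sigma^2,\qquad a=1-tb,\qquad\kappa=h/(1-t-h).$$
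Then $b\le\min(1,\kappa)$ and $1/2\le a\le1$.

Let $x\sim q_t$, let $y_j=tx+\sigma Z_j$, and let $Z_*=\max_{1\le j\le M}|Z_j|$. The standard Gaussian tail bound gives $\|Z_*^2\|_4\le CD$. Given these variables, draw independent labels $I_1,I_2,\dots$ with law $(p_j)$. Set
$$m_n=\frac1n\sum_{i\le n}y_{I_i},\qquad m_\infty=\sum_jp_jy_j,\qquad A_n=ax+bm_n.$$
The Euler step from $x$ is $A_\infty$. Our aim is to transform its law into $q_{t+h}$.

We also use the joint density
$$F(x,y)=r(y)\varphi(x)\varphi_\sigma(y-tx).$$
By (2.1), under $F$ we have $y\sim\nu$ and $x=ty+\sigma Z$ with $Z$ independent of $y$. Write $z=(y-tx)/\sigma$ and $w=r(y)/r_t(x)$.

**Lemma A.1.** Under $F$,
$$\mathbb E\min(1,w/M)\le\Delta,\qquad\mathbb E\big[(1+|y|^2)\mathbf 1_{|y|>R}\big]\le\Delta,$$
and $\mathbb E[|v|^2\mathbf 1_{|v|>R}]\le D\Delta$ for $v\in\{x,z\}$.

*Proof.* Split each expectation according to whether $r(y)\le\lambda$. Since $\mathbb E[1/r_t(x)]=1$, the first is at most $\lambda/M+\nu(r>\lambda)$.

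On $\{r(y)\le\lambda\}$, $F$ is at most $\lambda$ times a law under which each of $x,y,z$ is standard Gaussian. By (A.1), this part contributes at most $\lambda/M$ to each of the other expectations. On the complement, use $\mathbb E[|v|^2\mid y]\le|y|^2+d$, which follows from $x=ty+\sigma Z$ and $z=\sigma y-tZ$. Now minimize over $\lambda$. ∎

A *correction of size $p$* from one law to another is a coupling $(A,B)$ of them such that
$$\big\|\mathbb P(A\ne B\mid A)\big\|_2\le p,\qquad\mathbb P(|A-B|>4\sigma R)\le2(KM)^{-3}.$$

**Lemma A.2.** Let $A$ and $B$ have conditional densities $f_\Xi$ and $g_\Xi$ given a random element $\Xi$. Suppose that $g_\Xi\ge(1-\psi_\Xi)f_\Xi$ for a function $\psi_\Xi\ge0$. Suppose also that, for some point $u(\Xi)$, each of $A,B$ lies within $2\sigma R$ of $u(\Xi)$ with probability at least $1-(KM)^{-3}$. Then there is a correction of size $\|\psi_\Xi(A)\|_2$ from $\mathrm{Law}(A)$ to $\mathrm{Law}(B)$.

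*Proof.* Use a maximal coupling conditionally on $\Xi$. Then
$$\mathbb P(A\ne B\mid\Xi,A)=(1-g_\Xi/f_\Xi)_+(A)\le\psi_\Xi(A).$$
Conditional Jensen gives the first requirement, and the triangle inequality gives the second. ∎

**Lemma A.3.** Let $g:\mathbb R^d\to[0,1)$ be measurable and let $U(x)=\mathbb E\,g(tx+\sigma Z)$. If $|x'-x|\le\sigma/\sqrt\ell$, then
$$\nabla^2\log(1-U)(x')\succeq-C\ell\sigma^{-2}\big(U(x)+1/M\big)\mathrm I_d.$$

*Proof.* Fix a unit vector $e$. Write $\zeta=\langle e,Z\rangle$, $U'=U(x')$ and $g=g(tx'+\sigma Z)$. The second derivative in direction $e$ equals $t^2\sigma^{-2}(s^2-1)$, where $s^2$ is the variance of $\zeta$ under the law $(1-g)\gamma_d/(1-U')$.

If $U'>1/2$, then $1-s^2\le2U'$. Otherwise, $(\mathbb Eg\zeta)^2\le U'\,\mathbb Eg\zeta^2$ gives
$$s^2=\frac{1-\mathbb Eg\zeta^2}{1-U'}-\frac{(\mathbb Eg\zeta)^2}{(1-U')^2}\ge1-3\,\mathbb Eg\zeta^2.$$
Splitting at $|\zeta|=2\sqrt\ell$ gives $\mathbb Eg\zeta^2\le4\ell U'+Ce^{-\ell}$.

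It remains to compare $U'$ with $U(x)$. Put $v=t(x'-x)/\sigma$, so that $|v|^2\le1/\ell$. A Gaussian shift and Hölder's inequality with exponent $\ell>1$ give
$$U'\le U(x)^{1-1/\ell}e^{(\ell-1)|v|^2/2}\le C\big(U(x)+e^{-\ell}\big).$$
Since $e^{-\ell}\le1/M$, the claim follows. ∎

### A.2. From the weighted mean to one resampled point

**Lemma A.4.** A sequence of at most $C\ell$ corrections, each of size $C\ell D\kappa^2$, leads from $\mathrm{Law}(A_\infty)$ to $\mathrm{Law}(A_1)$.

*Proof.* Let $N$ be the power of two with $N\le M<2N$. We pass through $A_\infty,A_N,A_{N/2},\dots,A_1$ and apply Lemma A.2 at each stage.

Each $\Xi$ will contain $u=x+\sigma Z_0$, where $Z_0$ is a new independent vector. For any convex combination $m$ of the proposals,
$$|ax+bm-u|\le b|m-tx|+\sigma|Z_0|\le\sigma(Z_*+|Z_0|).$$
By (A.1), the distance hypothesis of Lemma A.2 therefore holds at every stage. We also use $\nabla^2\log q_t\succeq-\sigma^{-2}\mathrm I_d$. This holds because $\log q_t(x)+|x|^2/(2\sigma^2)$ is a log-Laplace transform.

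*From $A_\infty$ to $A_N$.* Take $\Xi=(u,y_1,\dots,y_M)$. The conditional density of $x$ is
$$f(x)\propto q_t(x)\varphi_\sigma(u-x)\prod_j\varphi_\sigma(y_j-tx),$$
so $\nabla^2\log f\succeq-(M+2)\sigma^{-2}\mathrm I_d$.

Put $\eta=(b/a)(m_N-m_\infty)$. Given $\Xi$, the variables $A_\infty$ and $A_N$ are the images of $x$ and $x+\eta$ under the same affine bijection. Also given $\Xi$, the vector $\eta$ is centered and independent of $x$. By Jensen's inequality, the conditional density of $x+\eta$ satisfies
$$\mathbb E_\eta f(x-\eta)\ge\exp\big(\mathbb E_\eta\log f(x-\eta)\big)\ge f(x)(1-\psi),\qquad\psi=\frac{M+2}{2\sigma^2}\,\mathbb E[|\eta|^2\mid\Xi].$$
Since $\sum_jp_j|y_j-m_\infty|^2\le\sigma^2Z_*^2$, we have $\mathbb E[|\eta|^2\mid\Xi]\le4\kappa^2\sigma^2Z_*^2/N$ almost surely. Hence $\|\psi\|_2\le CD\kappa^2$.

*From $A_{2n}$ to $A_n$, where $2n\le N$.* Given the proposals, run independent Poisson clocks with rates $r(y_j)$. Realize $I_1,I_2,\dots$ as the labels of the successive rings. These labels are conditionally independent of the ring times of the merged process. Let $\Gamma$ be the time of ring number $2n$, and take
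$$\Xi=(u,\Gamma,I_1,\dots,I_{2n},y_{I_1},\dots,y_{I_{2n}}).$$
Given the proposals, $(\Gamma,I_1,\dots,I_{2n})$ has density
$$\frac{\Gamma^{2n-1}}{(2n-1)!}\prod_{i\le2n}r(y_{I_i})\prod_{j\le M}e^{-\Gamma r(y_j)}.$$
Let $J=\{I_1,\dots,I_{2n}\}$ and integrate out the proposals with labels outside $J$. The conditional density of $x$ given $\Xi$ is then
$$f(x)\propto q_t(x)\varphi_\sigma(u-x)\big(1-U_\Gamma(x)\big)^{M-|J|}\prod_{j\in J}\varphi_\sigma(y_j-tx),$$
where $U_s(x)=\mathbb E[1-e^{-sr(tx+\sigma Z)}]$.

Put $\eta=(b/a)(m_n-m_{2n})$, which is a function of $\Xi$. Exchanging the two halves of the label sequence preserves the joint law, fixes $m_{2n}$, and changes the sign of $\eta$. So $A_n$ has the same law as $a(x\pm\eta)+bm_{2n}$ with an independent fair sign. We claim that the conditional density of $x\pm\eta$ satisfies
$$\tfrac12f(x+\eta)+\tfrac12f(x-\eta)\ge f(x)(1-\psi),\qquad\psi=C\ell\big(n+MU_\Gamma(x)\big)\frac{|\eta|^2}{\sigma^2}.$$
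If $|\eta|>\sigma/\sqrt\ell$, then $\psi\ge1$ and there is nothing to prove. Otherwise, Lemma A.3 gives
$$\nabla^2\log f\succeq-C\ell\sigma^{-2}\big(n+MU_\Gamma(x)\big)\mathrm I_d$$
on the segment $[x-\eta,x+\eta]$. The claim then follows from the arithmetic–geometric mean inequality.

It remains to bound $\|\psi\|_2$. Given $x$, the proposals and $\Gamma$, the vector
$$\eta=\frac b{2an}\sum_{i\le n}(y_{I_i}-y_{I_{n+i}})$$
is a sum of independent centered terms, and each difference has norm at most $2\sigma Z_*$. Its conditional fourth moment is thus at most $C\kappa^4\sigma^4Z_*^4/n^2$. By Cauchy–Schwarz,
$$\|\psi\|_2\le C\ell\kappa^2\,\|Z_*^2\|_4\,\big\|1+MU_\Gamma(x)/n\big\|_4.$$

Given $x$ alone, the first ring times of the $M$ clocks are independent, with the continuous distribution function $s\mapsto U_s(x)$. The time $\Gamma$ is at most the $2n$-th smallest of them. Hence $U_\Gamma(x)$ is at most the $2n$-th order statistic of $M$ independent uniform variables. The fourth moment of this statistic is
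$$\prod_{i=0}^3\frac{2n+i}{M+1+i}\le C(n/M)^4.$$
Therefore $\|\psi\|_2\le C\ell D\kappa^2$. ∎

### A.3. From a resampled point to a posterior sample

Let $A^\circ=ax+by$, where $(x,y)\sim F$.

**Lemma A.5.** $\mathrm{TV}(\mathrm{Law}(A_1),\mathrm{Law}(A^\circ))\le C\kappa D\Delta$.

*Proof.* Extend $F$ by a variable $y'$ which, given $x$, is an independent copy of $y$. Define $z',w'$ from $y'$ in the same way as $z,w$. We write $\mathbb E$ for expectation under this extended law and $\mathbb E'$ for integration over $y'$ only. Let $S_i$ be a sum of $i$ independent copies of $r(tx+\sigma Z)/r_t(x)$. It has mean $i$, and $\mathbb E_S$ denotes integration over it. Define
$$\theta=\mathbb E_S\frac M{w+S_{M-1}},\qquad\omega=\mathbb E_S\frac{M(M-1)}{(w+S_{M-2})(w+w'+S_{M-2})}.$$

Summing over labels shows that $(x,y_{I_1})$ has density $F\theta$. In the same way, $\omega$ is the relative density of $(x,y,y')$ when first $y'$ and then $y$ are drawn from the proposals by weighted sampling without replacement. In particular, $\mathbb E\theta=\mathbb E\omega=1$.

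Jensen's inequality in $S_i$ gives $\theta\ge1-w/M$ and $\omega\ge1-3(w+w')/M$. By Lemma A.1,
$$\mathbb E|\theta-1|+\mathbb E|\omega-1|=2\,\mathbb E(1-\theta)_++2\,\mathbb E(1-\omega)_+\le C\Delta.\tag{A.2}$$

Next we show that
$$\nabla_x\theta=\frac t\sigma\,\mathbb E'\big[z'(\theta-\omega)\big].\tag{A.3}$$
The function $\theta$ is $Mr_t(x)$ times the Gaussian average of $\big(r(y)+\sum_{j=2}^Mr(y_j)\big)^{-1}$. We have $\nabla\log r_t=(t/\sigma)\mathbb E'z'$, which accounts for the term $z'\theta$. Differentiating the Gaussian densities of $y_2,\dots,y_M$ inserts, by symmetry, the factor $(M-1)(t/\sigma)Z_2$. Since $Z_2$ is centered, we may subtract $\big(r(y)+\sum_{j=3}^Mr(y_j)\big)^{-1}$ from the integrand. The resulting difference gives the term $-z'\omega$. No derivative of $r$ is taken.

Now let $\chi\in C_c^\infty(\mathbb R^d)$ with $|\chi|\le1$. Put $v=(y-tx)/\sigma^2$ and
$$H(s)=\iint F\,(\theta-1)\,\chi(x+sv)\,\mathrm dx\,\mathrm dy,\qquad0\le s\le h.$$
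Both $F$ and $F\theta$ have first marginal $q_t$, so $H(0)=0$. The value $H(h)$ is the difference between the means of $\chi(A_1)$ and $\chi(A^\circ)$. The map $x\mapsto x+sv$ has derivative $(1-st/\sigma^2)\mathrm I_d$, and this scalar is at least $1/2$. Integration by parts in $x$ therefore gives
$$|H'(s)|\le2\,\big\|\operatorname{div}_x[F(\theta-1)v]\big\|_{L^1}.$$
We have $\nabla_x\log F=-x+tz/\sigma$ and $\operatorname{div}_xv=-td/\sigma^2$. Together with (A.3), these yield
$$|H(h)|\le Cb\,\mathbb E\Big[\big(|\theta-1|+|\omega-1|\big)\big(d+|x|^2+|z|^2+|z'|^2\big)\Big].$$

Truncate each of the three norms at $R$. By (A.2), the truncated part of the expectation is at most $CD\Delta$. For the remainder, bound the first factor by $2+\theta+\omega$. Under each of the laws with relative densities $1,\theta,\omega$, we have $x\sim q_t$. Under each of them, each of $z,z'$ either has the law of $z$ under $F$ or is one of $Z_1,\dots,Z_M$. By Lemma A.1 and (A.1), the remainder is at most $C(D\Delta+M(KM)^{-4})\le CD\Delta$.

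Finally, use $b\le\kappa$ and take the supremum over $\chi$. ∎

### A.4. From a posterior sample to the exact marginal

**Lemma A.6.** There is a correction of size $Cd\kappa^2$ from $\mathrm{Law}(A^\circ)$ to $q_{t+h}$.

*Proof.* Put $\sigma'=\sigma_{t+h}$. Direct calculation gives
$$at+b=t+h,\qquad a^2\sigma^2=\sigma'^2+h^2/\sigma^2.$$
Thus $A^\circ=(t+h)y+a\sigma Z$, whereas $q_{t+h}$ is the law of $(t+h)y+\sigma'Z$. Apply Lemma A.2 with $\Xi=y$ and the point $(t+h)y$. At $A^\circ$, the ratio of the two conditional densities is
$$\Big(\frac{a\sigma}{\sigma'}\Big)^d\exp\Big(-\frac{h^2|Z|^2}{2\sigma^2\sigma'^2}\Big)\ge1-\frac{\kappa^2|Z|^2}2.\qquad∎$$

## Appendix B. Convergence of the Monte Carlo Föllmer flow

### B.1. Proof of Theorem 6 and Corollary 7

The size of a correction bounds the total variation distance between its two laws. By Lemmas A.4–A.6, one step started from $q_{t_k}$ produces a law within $CD(\ell^2\kappa_k^2+\Delta\kappa_k)$ of $q_{t_{k+1}}$. Markov kernels contract total variation, so these errors add. This proves Theorem 6.

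On the geometric grid, $\kappa_k=K^{2/K}-1\le C\ell/K$. Dividing a sample of $q_{t_K}$ by $t_K$ gives $X+sZ$ with $s=\sigma_{t_K}/t_K\le C/K$. Moreover,
$$\mathbb E\|p(\cdot-sZ)-p\|_{L^1}\le s\|\nabla p\|_1,$$
because $\mathbb E|\langle Z,e\rangle|\le1$ for every unit vector $e$. Corollary 7 follows. ∎

### B.2. Proof of Theorem 4

**A chain with exact marginals.** Put $j_*=\min(K,\lceil D\ell^2\rceil)$ and $k_*=K-j_*$, and abbreviate $\sigma_k=\sigma_{t_k}$. With $j=K-k$, we have $j/K\le\sigma_k^2\le2j/K$. For $k<k_*$ we also have $\kappa_k\le2/j$.

Start a second chain at $\hat Y_0=Y_0$. For $k<k_*$, first apply to $\hat Y_k$ the Euler step with the same vectors $Z_{k,1},\dots,Z_{k,M}$ as in (3.1). Then apply in order:

1. the corrections of Lemma A.4;
2. a maximal coupling of the two laws in Lemma A.5;
3. the correction of Lemma A.6.

Each coupling $(A,B)$ is applied through the conditional law of $B$ given $A$, with fresh randomness. Call the result $\hat Y_{k+1}$. By induction, every coupling receives an input with the required law, and $\hat Y_k\sim q_{t_k}$. Finally, extend the probability space so that $\hat Y_{k_*}=t_{k_*}X+\sigma_{k_*}Z$ with $X\sim\nu$.

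**Total size of the corrections.** Number the corrections chronologically by $i$. If correction $i$ belongs to step $k$, put $s_i=\sigma_k$. Let $\chi_i$ indicate that it moves the particle, and let $\pi_i$ be the conditional mean of $\chi_i$ given the past. There are at most $C\ell$ corrections in step $k=K-j$, and each has $\|\pi_i\|_2\le C\ell D/j^2$.

Set $L=\sum_is_i\chi_i$. The variables $\chi_i-\pi_i$ are martingale differences, so
$$
\begin{aligned}
\mathbb EL^2&\le2\sum_is_i^2\,\mathbb E\pi_i+2\Big(\sum_is_i\|\pi_i\|_2\Big)^2\\
&\le\frac{CD\ell^2}K\sum_{j_*<j\le K}\frac1j+\frac{C(D\ell^2)^2}K\Big(\sum_{j_*<j\le K}j^{-3/2}\Big)^2\le\frac{CD\ell^3}K.
\end{aligned}\tag{B.1}
$$

**The exceptional event.** Let $E$ be the event that at least one of the following occurs:

- a coupling of type 2 moves the particle;
- some correction $i$ moves it by more than $4s_iR$;
- one of $X$, $Z$, $Y_0$ and the $Z_{k,j}$ has norm greater than $R$.

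Lemmas A.1 and A.5, the bound (A.1), and $\Delta\ge1/M$ give $\mathbb P(E)\le CD\ell\Delta$.

Since $\sum_k(K\sigma_k)^{-1}\le2$, we always have
$$|Y_K|\le|Y_0|+2\max_{k,j}|Z_{k,j}|.\tag{B.2}$$
Truncating at $R$ and using (A.1) and Lemma A.1 again, we obtain
$$\mathbb E\big[|X-Y_K|^2\mathbf 1_E\big]\le CR^2\,\mathbb P(E)+C\Delta\le CD^2\ell\Delta.\tag{B.3}$$

**Overall error.** Work outside $E$. Let $\tau$ be the first step in which a correction moves the particle, with $\tau=k_*$ if there is none. Then $\hat Y_\tau=Y_\tau$ and $\sigma_\tau\le L+\sigma_{k_*}$.

From step $\tau$ on, the Euler moves of either chain have total length at most
$$R\sum_{j\le K-\tau}(jK)^{-1/2}\le2R\sigma_\tau.$$
The corrections have total length at most $4RL$, and $|X-\hat Y_{k_*}|\le2R\sigma_{k_*}$. Hence
$$|X-Y_K|\le8R\,(L+\sigma_{k_*})\qquad\text{outside }E.$$
Since $\sigma_{k_*}^2\le CD\ell^2/K$, (B.1) gives $\mathbb E[|X-Y_K|^2\mathbf 1_{E^c}]\le CD^2\ell^3/K$. Adding (B.3) completes the proof. ∎

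### B.3. The upper bound in Proposition 10

We separate bias from fluctuation, as in [9]. The order $1/M$ of the bias of self-normalized estimators is classical; see [17] and [6].

Replace $r$ by $r/\xi$, which changes neither $V$ nor $\tilde V$. Then $r\ge1$ and $q_t\le r_t\varphi$. With $P_tf(x)=\mathbb Ef(tx+\sigma_tZ)$, we have $V=P_t\nabla r/r_t$. This field is bounded by $\Lambda$ and is $(\Lambda+\Lambda^2)$-Lipschitz in $x$. Its flow $X_t$, started at $Y_0$, therefore has marginals $q_t$.

**Bias.** Fix $(t,x)$ and put $w_j=r(y_j)$ and $g_j=\nabla r(y_j)$. Bars denote averages over $j$. Gaussian concentration gives $\|w_j-r_t\|_4\le C\Lambda$. Gaussian integration by parts and $\mathbb E[\bar g-V\bar w]=0$ give
$$\mathbb E\tilde V-V=\mathbb E\Big[(\bar g-V\bar w)\Big(\frac1{\bar w}-\frac1{r_t}\Big)\Big]-\frac1M\,\mathbb E\frac{\overline{wg}}{\bar w^2}.\tag{B.4}$$
By Cauchy–Schwarz, the first term has norm at most $C(\Lambda^2+\Lambda^3)/M$. The second has norm at most $\Lambda/M$.

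**Fluctuation.** Let $\zeta=M^{-1}\sum_j(w_j-r_t)Z_j$, so that $\mathbb E\zeta=\sigma_tr_tV$. Then
$$\sigma_t(\tilde V-V)=\frac{r_t\bar Z+(\zeta-\mathbb E\zeta)+\sigma_tV(r_t-\bar w)}{\bar w}.$$
Since $\bar w\ge1$ and $r_t/\bar w\le1+|r_t-\bar w|$, the right side has $L^2$ norm at most $C_\Lambda\sqrt{d/M}$.

**Discretization.** The operator $P_t$ multiplies the $n$-th Hermite component by $t^n$, and $nt^{n-1}\le(1-t)^{-1}$. Hence
$$\|\partial_tP_tf\|_{L^2(\gamma_d)}\le\frac{\|f-\gamma_d(f)\|_{L^2(\gamma_d)}}{1-t}.$$
Apply this with $f=r$ and $f=\nabla r$ in the formula $\partial_tV=(\partial_tP_t\nabla r-V\partial_tP_tr)/r_t$. Since $q_t/r_t^2\le\varphi$, the acceleration $\ddot X_t=(\partial_tV+\nabla V\,V)(t,X_t)$ satisfies $\|\ddot X_t\|_2\le C_\Lambda/(1-t)$. The $L^2$ norms of the local Euler errors therefore sum to at most
$$\sum_k\int_{t_k}^{t_{k+1}}(t_{k+1}-s)\frac{C_\Lambda}{1-s}\,\mathrm ds\le\frac{C_\Lambda\log K}K.$$

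**Summation.** The error $e_k=Y_k-X_{t_k}$ is the sum of four parts: the term $K^{-1}\sum_{i<k}[V(t_i,Y_i)-V(t_i,X_{t_i})]$, the accumulated bias, the local Euler errors, and a martingale. The martingale has second moment at most
$$\frac{C_\Lambda d}M\sum_k\frac1{K^2\sigma_k^2}\le\frac{C_\Lambda d\log K}{KM}.$$
The discrete Grönwall inequality for $\|e_k\|_2$ gives the stated bound. ∎

## Appendix C. Lower bounds

When $r$ depends only on $x_1$, the first coordinate of (3.1) follows the one-dimensional scheme. For such targets we may take $d=1$.

### C.1. Proof of Theorem 8

**(a)** Let $r\propto2+\cos\beta x$ with $\beta=\beta_0\sqrt K$. The normalizing constant lies in $[2,3]$, so $1/3\le r\le3/2$. The unnormalized weights lie in $[1,3]$, and
$$|\mathbb E[Z\cos\beta(tx+\sigma Z)]|\le\beta\sigma e^{-\beta^2\sigma^2/2}.$$
Thus $\|\tilde V(t_k,Y_k)\|_2\le\beta e^{-\beta^2\sigma_k^2/2}+3/(\sigma_k\sqrt M)$. Summing over $k$ and comparing $Y_K$ with $Y_0$ gives
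$$\mathbb E\cos\beta Y_K\le e^{-\beta^2/2}+\beta_0^2\sum_{j\ge1}e^{-\beta_0^2j/2}+6\beta_0\sqrt{K/M}.$$
This is at most $1/8$ when $\beta_0$ is a large absolute constant and $M\ge CK$. On the other hand, $\int\cos\beta x\,\nu(\mathrm dx)\ge1/4$. Since $\cos\beta x$ is $\beta$-Lipschitz, $\mathcal W_2\ge1/(8\beta)$.

**(b)** Let $\nu_0$ be $\gamma_d$ conditioned on $\{x_1\ge1\}$. Its density ratio is at most $7$. For $0<\rho<1/2$, let $\nu_\rho$ be the mixture of $\nu_0$, with weight $1-\delta/4$, and the uniform law on the ball $\{|x|\le\rho\}$, with weight $\delta/4$. Taking $\lambda=7$ in Definition 2 shows that both targets have $\Delta_M\le\delta$. Also $\mathcal W_2^2(\nu_0,\nu_\rho)\ge\delta/16$.

Run the two samplers with the same Gaussian vectors. They agree unless some proposal falls in the ball, and the probability of this tends to zero with $\rho$. By (B.2), the $\mathcal W_2$ distance between their outputs also tends to zero. For small $\rho$, one of the two targets therefore has $\mathcal E\ge c\delta$.

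If $M\ge CK$, part (a) supplies a target in the same class with $\mathcal E\ge c/K$. Otherwise $K^{-1}\le C\delta$. In both cases the claim follows.

**(c)** Fix $M$ and let $m(t,x)=\mathbb E\sum_jp_jy_j$. The mean velocity is
$$V_M=\mathbb E\tilde V=(m-tx)/\sigma_t^2.$$
Differentiating the Gaussian densities shows that, for $t\le1-\epsilon$, this field is bounded, smooth, and Lipschitz in $x$, with a time derivative of linear growth. The summation argument of B.3 applies on that interval, with $V_M$ in place of $V$ and with no bias. The remaining displacement is $O_M(\sqrt\epsilon)$ in $L^2$. Hence $Y_K\to\Phi(Y_0)$ in $L^2$ as $K\to\infty$, where $\Phi$ is the nondecreasing time-one map of $\dot x=V_M(t,x)$. In the coordinate $u=x-t$, this equation reads
$$\dot u=\big(m(t,t+u)-1-tu\big)/\sigma_t^2.\tag{C.1}$$

We first examine the line $u=0$. At $x=t$, the conditional law $\pi$ of $y$ under $F$ is symmetric about $1$. The weights satisfy $r(1+s)=e^{2s}r(1-s)$ for $1\le s\le2$. On the support of $\nu$, a resampled point has law $\theta\pi$, where $\theta(w)=\mathbb E_S[M/(w+S_{M-1})]$ is decreasing in $w$. Off the support, its law is a multiple of $N(t^2,\sigma_t^2)$. In both cases its density at $1-s$ is at least its density at $1+s$, for $s>0$. So $m(t,t)\le1$ for all $t<1$.

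For $t\le1/2$, the values $w_\pm$ of $w$ at $1\pm s$ lie in $[c,C]$ and satisfy $w_+-w_-\ge c$. Jensen's inequality gives
$$\theta(w_-)-\theta(w_+)\ge\frac{M(w_+-w_-)}{(w_-+M)(w_++M)}\ge\frac cM.$$
Hence $m(t,t)\le1-c/M$ for $t\le1/2$.

Next we bound $\partial_xm$ uniformly in $M$, for $t\le1/2$ and $|x|\le1$. Here the weights $w_j=r(y_j)/r_t(x)$ are bounded and have mean one. Let $m^\circ$ be the conditional mean of $y$ given $x$ under $F$. If some weight is positive, then $|m_\infty-m^\circ|\le4$ and
$$m_\infty-m^\circ=\frac1M\sum_jw_j(y_j-m^\circ)+(m_\infty-m^\circ)(1-\bar w).$$
All weights vanish with probability at most $e^{-cM}$, and then $m_\infty$ is the plain average of the proposals. It follows that $\mathrm{Var}(m_\infty)\le C/M$. Therefore
$$|\partial_xm|=\frac t{\sigma_t}\Big|\mathrm{Cov}\Big(m_\infty,\sum_jZ_j\Big)\Big|\le C.$$

By (C.1), there is an absolute $c_1>0$ such that $\dot u\le-2c_1/M$ whenever $t\le1/2$ and $0\le u\le c_1/M$. The trajectory from $c_1/M$ thus reaches $u=0$ by time $1/2$. It stays in $\{u\le0\}$ afterwards, because $m(t,t)\le1$. Consequently $\mathbb P(\Phi(Y_0)\le1)\ge1/2+c/M$. Since $\nu([2,3])=1/2$, every coupling moves mass at least $c/M$ over a distance of at least one. ∎

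### C.2. The lower bound in Proposition 10

For $r=1+\alpha\sin x$ with $\alpha\le1/2$, we may take $\Lambda=2\alpha$. All weights equal $1+O(\alpha)$, so (B.4) becomes
$$\mathbb E\tilde V-V=-V/M+O(\alpha^2/M),$$
uniformly in $(t,x)$. The field $V$ and its Lipschitz constant are $O(\alpha)$. As $K\to\infty$, the summation in B.3 gives $\max_k\|e_k\|_2\le C\alpha/M+o(1)$. Taking expectations in the same decomposition yields
$$\mathbb Ee_K=-\frac1M\int_0^1\mathbb EV(t,X_t)\,\mathrm dt+O(\alpha^2/M)+o(1).$$
The integral equals $\mathbb EX_1=\alpha e^{-1/2}$. Since $\mathcal W_2\ge|\mathbb Ee_K|$, a small fixed $\alpha$ gives the claim.

Truncating the time interval by $\varepsilon_K\to0$, as in [1], adds only $o(1)$ to these estimates. For small $\alpha$, the Hessian of the potential lies between $\frac12\mathrm I_d$ and $\frac32\mathrm I_d$, so the convexity conditions of [1] hold. ∎
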